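# Distributed Zeroth Order Optimization of Infinitely Smooth Strongly Convex Costs: Exact Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ nodes minimizes a sum of strongly convex costs with Lipschitz gradients, using $k$ noisy function values per node. With a bounded $p$-th derivative, the best mean square error (MSE) has order $k^{-(p-1)/p}$. This suggests that function values become as good as noisy gradients at $p=\infty$. We determine the optimal MSE in this limit, including its constant, for two kinds of classes. The first consists of costs on $\mathbb R^d$ whose derivatives obey prescribed bounds $M_p$ in a prescribed norm, with $\liminf M_p^{1/p}>0$. The second consists of costs on a convex body with a bounded holomorphic extension to a prescribed neighborhood. For fixed $d$ and $N$, the local minimax MSE at every interior instance is asymptotic to
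$$\frac1k\sum_{i=1}^N\sigma_i^2\,\Lambda_{i,k}^2\,\nu_i(H^{-1})^2 .$$
Here $H$ is the Hessian at the solution, $\sigma_i$ is node $i$'s noise level there, $\Lambda_{i,k}$ is an explicit bandwidth, and $\nu_i$ is a nuclear norm. When the bandwidth stays bounded, we require a constant noise level. In the first kind of class, the rate $1/k$ is attainable exactly when $\liminf M_p^{1/p}<\infty$ at every node. Analytic classes have rate $\log^2k/k$. The lower bound uses Gaussian noise and allows unlimited communication. A method that knows the class and the horizon attains it with $O(\log k)$ transmissions per node.

## I. Introduction

Stochastic optimization with noisy gradients has a sharp asymptotic theory. Suppose node $i$ draws $k$ gradient samples whose noise has covariance $\Sigma_i$ at the solution, and let $H$ be the Hessian of the aggregate cost there. Under standard regularity conditions, the optimal MSE is asymptotic to $k^{-1}\sum_i\operatorname{tr}(H^{-1}\Sigma_iH^{-1})$ [2], [3].

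For noisy function values, most results concern rates only. Sahu, Jakovetic, Bajovic and Kar [1] gave a distributed method with sparse communication and MSE $O(k^{-2/3})$ for costs with Lipschitz Hessians. They observed that higher order differences push the exponent towards one. They proposed to view first order optimization as the limit of zeroth order optimization when the degree of smoothness grows.

This paper studies that limit. We ask whether the rate $1/k$ is reached, what replaces the first order constant, and how much communication suffices to attain it.

**Contributions.** Theorem III.1 gives the local minimax MSE up to a factor $1+o(1)$, for fixed dimension and network, at every interior instance of the classes in Section II. The nodes may have different smoothness bounds and noise levels. The theorem has three consequences.

1. For the MSE, a function value at node $i$ is worth exactly one directional derivative with noise level $\sigma_i\Lambda_{i,k}$. No adaptive choice of query points extracts more.
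2. Infinite smoothness alone does not give the first order rate. Under global derivative bounds, that rate holds if and only if the bounds grow at most geometrically along a subsequence of orders.
3. The centralized constant is attained on any connected graph with $O(\log k)$ transmissions per node. The method knows the class and $k$, but not the Hessian.

The upper bound uses difference formulas of asymptotically minimal noise amplification. The lower bound starts from the map $y\mapsto y\sin\|y\|/\|y\|$, which is extremal for such formulas in all directions at once. For analytic costs on a bounded set, we reproduce this map near the solution by composing Chebyshev polynomials with nearly extremal functions of the class. This works for any bounded complex neighborhood, even when its extremal functions are unknown.

**Brief literature review.** Three lines of work are relevant.

The first concerns finite smoothness. It starts with Kiefer and Wolfowitz [4] and Fabian [5], and the optimal exponent is due to Polyak and Tsybakov [6]. The dependence on dimension was improved in [7], and sharp minimax orders appear in [8], [9]. For Hessians that are Lipschitz in the Frobenius norm, [10] gives the minimax order and [11] studies Hessian-dependent complexity. Distributed methods appear in [1], [12].

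The second concerns very smooth costs. Bach and Perchet [13] obtain upper bounds for infinitely differentiable costs with the same power of the sample size as gradient methods. The closest result to ours is that of Yu, Wang, Huang, Lei and Lee [14]. For quadratics on the unit ball and unit noise, they show that the optimality gap has the exact constant $\frac12(\operatorname{tr}H^{-1/2})^2$ when $H$ is known. They attain it up to a constant factor when $H$ is unknown. We borrow their plan of estimating the Hessian robustly and then allocating queries among directions. Their class is finite dimensional, whereas in ours the distances at which to query must also be optimized. We know of no earlier exact constant for the classes treated here.

The third line supplies tools. Exact constants for analytic classes are known in estimation without a choice of design [15]. We use the Riesz–Boas differentiation formula and periodization of entire functions [16], the duality of optimal recovery [17], Elfving's theorem [18], and the van Trees argument [19]. The explicit norm in Proposition IV.1 and its inscribed ellipse proof come from polynomial inequalities [20], [21]. Logarithmic communication through large batches is a standard device.

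**Paper organization.** Section II gives the model and the method. Section III states the results, and Section IV evaluates them in examples. Sections V and VI prove the upper and lower bounds. Section VII concludes.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\partial_u$ is the derivative along $u$, and $DG$ is the Jacobian of $G$. Logarithms are natural. The Chebyshev polynomials are defined by $T_m(\cos\phi)=\cos m\phi$ and $U_{m-1}(\cos\phi)=\sin m\phi/\sin\phi$. Constants $C$ may change between lines. They may depend on $d$, $N$, the class, and parameters fixed in a proof, but never on $k$.

## II. Model and the Proposed Algorithm

The nodes solve
$$\min_{x\in K}\ f(x)=\sum_{i=1}^Nf_i(x),\tag{1}$$
where $K$ is $\mathbb R^d$ or a compact convex set. All queries must lie in $K$. We write $\mathbf f=(f_1,\dots,f_N)$ for an instance, $x^\star$ for its solution, and $H=\nabla^2f(x^\star)$.

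**Assumption 1.** Each $f_i$ satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ on $K$, where $0<\mu<L$. The solution lies in a known compact convex set $\mathcal X\subset\operatorname{int}K$.

**Assumption 2.** The communication graph is undirected and connected.

**Assumption 3.** A query at $y$ by node $i$ returns $f_i(y)+v$. Given the query and all earlier events in the network,
$$\mathbb E[v]=0,\qquad \mathbb E[v^2]\le\sigma_i^2(y):=\sigma_{i,0}^2+c_i\|y\|^2,$$
where $\sigma_{i,0}>0$ and $c_i\ge0$. Simultaneous queries are placed in any fixed order.

This quadratic growth of the variance is the one allowed in [1]. Note that $\sigma_i(\cdot)$ is $\sqrt{c_i}$-Lipschitz.

### A. Smoothness Classes

We impose one of the next two assumptions. Each assigns to node $i$ a bandwidth $\Lambda_{i,k}$ and, for $x\in\mathcal X$, a norm $\gamma_i(x;\cdot)$.

**Assumption A1 (global derivative bounds).** Here $K=\mathbb R^d$ and $f_i\in C^\infty$. For given norms $\gamma_i$ and numbers $M_{i,p}\in(0,\infty)$,
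$$|\partial_u^pf_i(y)|\le M_{i,p}\,\gamma_i(u)^p\qquad\text{for all }p\ge3\text{ and all }y,u .$$
We require $\Lambda_{i,\infty}:=\liminf_pM_{i,p}^{1/p}>0$. If $\Lambda_{i,\infty}<\infty$, we also require $c_i=0$.

Under A1, set
$$\Lambda_{i,k}=\inf_{p\ge3}\big(M_{i,p}\sqrt k\big)^{1/p},\qquad\gamma_i(x;u)=\gamma_i(u).\tag{2}$$

**Assumption A2 (analytic costs on a convex body).** Here $K$ is compact. For given bounded open sets $\Omega_i\subset\mathbb C^d$ containing $K$ and given $M_i>0$, each $f_i$ extends holomorphically to $\Omega_i$ with $|f_i|\le M_i$.

Under A2, let $\mathcal G_{i,s}$ be the set of holomorphic $g$ on $\Omega_i$ with $g(K)\subset[-1,1]$ and $\sup_{\Omega_i}|g|\le e^s$. Set
$$\Lambda_{i,k}=\tfrac12\log k,\qquad b_{i,s}(x;u)=\sup_{g\in\mathcal G_{i,s}}\partial_ug(x),\qquad\gamma_i(x;u)=\lim_{s\to\infty}\frac{b_{i,s}(x;u)}s .\tag{3}$$
Lemma V.3 shows that the limit exists and is a norm.

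Let $\mathcal F$ be the class of instances satisfying Assumption 1 and the chosen smoothness assumption. An instance is *interior* if $x^\star\in\operatorname{int}\mathcal X$ and, for some $\epsilon_0>0$, the assumptions still hold with $\mu+\epsilon_0$, $L-\epsilon_0$, and all bounds $M_{i,p}$ or $M_i$ multiplied by $1-\epsilon_0$.

### B. The Proposed Method

Each node makes at most $k$ queries, and $k$ is large. The method has two stages.

*Stage 1: pilot.* A *robust value* of $f_i(y)$ is the median of $\lceil24\log k\rceil$ averages, each of $\lceil k^{24/25}\rceil$ fresh replies at $y$.

1. Starting in $\mathcal X$, run $\lceil(L/\mu)\log k\rceil$ gradient steps on $f$ with step size $1/(NL)$, projecting onto $\mathcal X$. Replace partial derivatives by central differences of robust values with spacing $k^{-4/25}$. Call the result $x_0$.
2. Estimate $\nabla^2f(x_0)$ by central second differences of robust values with spacing $k^{-3/25}$. Clip the eigenvalues to $[N\mu,NL]$ to obtain $\widehat H$.
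3. Round $x_0$ and $\widehat H$ to fixed finite $1/k$-nets of their ranges. The later design choices then range over a finite set.

*Stage 2: one Newton step.* Define
$$q_i(x;u)=\inf\big\{\sigma_i(x')\gamma_i(x';u):\ x'\in\mathcal X,\ \|x'-x\|\le k^{-1/4}\big\}.$$
Node $i$ writes $\widehat H^{-1}=\sum_la_lu_l^\top$ with at most $d^2+1$ terms. It chooses the terms so that $\sum_l\|a_l\|q_i(x_0;u_l)$ is within a factor $1+1/k$ of its infimum. In the identity
$$\widehat H^{-1}\nabla f_i(x_0)=\sum_la_l\,\partial_{u_l}f_i(x_0),$$
it replaces each derivative by the difference formula of Lemma V.4. This gives a finite sum $\sum_jz_jf_i(y_j)$ with nonzero vectors $z_j$.

Let $B_i=\sum_j\|z_j\|\sigma_i(y_j)$ and $k'=k-k^{49/50}$. The node queries $y_j$ exactly
$$k_j=\big\lceil k'\|z_j\|\sigma_i(y_j)/B_i\big\rceil\tag{4}$$
times. It forms $\Delta_i$ by substituting the sample means into the sum. Every node outputs
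$$\widehat x=\operatorname{Proj}_{\mathcal X}\Big(x_0-\sum_i\Delta_i\Big).\tag{5}$$

**Communication cost.** As in [1], a transmission sends one vector of $\mathbb R^d$ to a node's neighbors. Unlike [1], we compute sums on a spanning tree, which takes at most two transmissions per node and sum. Hence
$$C_{\rm comm}\le2\big(\lceil(L/\mu)\log k\rceil+d+1\big).\tag{6}$$

## III. Exact Risk: Statement of Main Results and Interpretations

For a $d\times d$ matrix $A$, define the nuclear norm
$$\nu_i(A)=\min\Big\{\sum_l\|a_l\|\,\gamma_i(x^\star;u_l):\ A=\sum_la_lu_l^\top\Big\}.\tag{7}$$
Its unit ball is the convex hull of the compact set $\{au^\top:\|a\|\le1,\ \gamma_i(x^\star;u)\le1\}$. By Carathéodory's theorem, $d^2+1$ terms suffice in (7). By duality of norms,
$$\nu_i(A)=\max\big\{\operatorname{tr}(AZ^\top):\ \|Zu\|\le\gamma_i(x^\star;u)\text{ for all }u\big\}.\tag{8}$$
Put
$$\mathcal R_k(\mathbf f)=\frac1k\sum_{i=1}^N\sigma_i^2(x^\star)\,\Lambda_{i,k}^2\,\nu_i(H^{-1})^2 .\tag{9}$$
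Around a reference instance $\mathbf f^o$, we use the shrinking neighborhood
$$\mathcal N_k(\mathbf f^o)=\big\{\mathbf f\in\mathcal F:\ \|f_i-f_i^o\|_{C^2(\mathcal X)}\le k^{-1/3}\text{ for all }i\big\}.$$

**Theorem III.1.** *Let Assumptions 1–3 and either A1 or A2 hold, with $d$, $N$ and the class fixed.*

*1) The method of Section II-B has communication cost (6). Uniformly over all noises allowed by Assumption 3,*
$$\limsup_{k\to\infty}\ \sup_{\mathbf f^o\in\mathcal F}\ \sup_{\mathbf f\in\mathcal N_k(\mathbf f^o)}\frac{\mathbb E_{\mathbf f}\|\widehat x-x^\star\|^2}{\mathcal R_k(\mathbf f^o)}\le1 .$$

*2) Let $\mathbf f^o$ be interior, and let the noise be conditionally Gaussian with variance $\sigma_i^2(y)$. Then*
$$\liminf_{k\to\infty}\ \inf_{\widehat x}\ \sup_{\mathbf f\in\mathcal N_k(\mathbf f^o)}\frac{\mathbb E_{\mathbf f}\|\widehat x-x^\star\|^2}{\mathcal R_k(\mathbf f^o)}\ge1 .$$
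*The infimum is over all randomized adaptive algorithms with at most $k$ queries per node. They may know $\mathbf f^o$ and communicate without limit.*

Thus (9) is the exact local asymptotic minimax risk at interior instances.

To interpret it, suppose that one could observe $\langle u,g\rangle$ in noise of unit variance, for directions with $\gamma_i(x^\star;u)\le1$. The best linear unbiased estimate of $H^{-1}g$ from $k$ such observations has MSE asymptotic to $\nu_i(H^{-1})^2/k$ [18]. Formula (9) therefore values each query as one directional derivative with noise level $\sigma_i(x^\star)\Lambda_{i,k}$. The contributions of the nodes add, and each node's best directions depend on the Hessian of the whole network.

**Corollary III.2.** *Under the hypotheses of Theorem III.1, the following hold at every interior instance.*

*1) Under A1, the local minimax MSE is $O(1/k)$ if and only if $\Lambda_{i,\infty}<\infty$ for every $i$. In that case $\Lambda_{i,k}$ may be replaced by $\Lambda_{i,\infty}$ in (9).*

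*2) Under A1 with Euclidean norms and $M_{i,p}=M(p!)^\alpha\rho^{-p}$, where $M,\alpha,\rho>0$, it is asymptotic to*
$$\frac{(\operatorname{tr}H^{-1})^2}{\rho^2k}\Big(\frac{\log k}{2\alpha}\Big)^{2\alpha}\sum_i\sigma_i^2(x^\star).$$

*3) Under A2, it is asymptotic to a positive multiple of $\log^2k/k$.*

*Proof.* Part 1 follows from Lemma V.1, and part 3 from (3). For part 2, the Euclidean nuclear norm is the sum of the singular values. Stirling's formula reduces (2), up to a factor $1+o(1)$, to minimizing $\rho^{-1}k^{1/(2p)}(p/e)^\alpha$. The minimum is at $p\sim\log k/(2\alpha)$. ∎

## IV. Examples

*Choice of directions.* The norm in the smoothness assumption determines the efficient directions.

- For the Euclidean norm, they are the eigenvectors of $H$, sampled in inverse proportion to the eigenvalues. Equal sampling would replace $(\operatorname{tr}H^{-1})^2$ by $d\operatorname{tr}H^{-2}$, which can be almost $d$ times larger.
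- For the $\ell_1$ norm, (7) and (8) give $\nu_i(H^{-1})=\sum_l\|H^{-1}e_l\|$. The coordinate directions $e_l$ of [4] are efficient.
- For the $\ell_\infty$ norm, the $u_l$ can be taken to be extreme points of the cube. These are the sign vectors of simultaneous perturbation [22], with frequencies that depend on $H$.

*Logistic costs.* Let $f_i$ be $\frac12\|x\|^2$ plus an average of terms $\ell(\langle a,x\rangle)$, where $\ell(t)=\log(1+e^{-t})$ and $\|a\|\le B$. The expansion $\ell''(t)=-\sum_{m\in\mathbb Z}(t-(2m+1)\pi\mathrm i)^{-2}$ gives $|\ell^{(p)}|\le\frac{\pi^2}{12}\,p!\,\pi^{-p}$ for $p\ge3$. With slack in $\mu$, $L$ and $\mathcal X$, this is an interior instance of the Euclidean class $M_{i,p}=p!\,(B/\pi)^p$. The local minimax MSE over that class is asymptotic to
$$\frac{B^2\log^2k}{4\pi^2k}\,(\operatorname{tr}H^{-1})^2\sum_i\sigma_i^2(x^\star).$$

*Bounded query sets.* The norm (3) is explicit for a natural family of neighborhoods.

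**Proposition IV.1.** *Under A2, let $K=-K$, with polar body $K^\circ$. For $\rho>0$, let $\mathcal E_\rho=\{\cos\zeta:|\operatorname{Im}\zeta|<\rho\}$ and $\Omega_i=\{z:w^\top z\in\mathcal E_\rho\text{ for all }w\in K^\circ\}$. Then*
$$\gamma_i(x;u)=\frac1\rho\,\max_{w\in K^\circ}\frac{|\langle w,u\rangle|}{\sqrt{1-\langle w,x\rangle^2}} .$$

The proof is at the end of Section V. For $K=[-1,1]$, the exact risk is
$$\frac{\log^2k\,\sum_i\sigma_i^2(x^\star)}{4\rho^2\,\big(1-(x^\star)^2\big)\,H^2\,k}.$$
The boundary of the query set thus affects the leading constant, even though the solution is an interior point.

## V. Proof of the Main Result: Upper Bound

We first study the quantities in (2) and (3). We then construct the difference formulas, and finally analyze the two stages. The node index is omitted in Lemmas V.1–V.4.

**Lemma V.1.** *Under A1, put $\varepsilon(\lambda)=\inf_{p\ge3}M_p\lambda^{-p}$. Then $\inf_k\Lambda_k>0$, $\Lambda_k=k^{o(1)}$, and $\Lambda_k\to\Lambda_\infty$. For every $\eta\in(0,1)$,*
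$$\sqrt k\,\varepsilon\big((1+\eta)\Lambda_k\big)\to0,\qquad\sqrt k\,\varepsilon\big((1-\eta)\Lambda_k\big)\to\infty .\tag{10}$$

*Proof.* Let $a_{p,k}=(M_p\sqrt k)^{1/p}$. We have $\Lambda_k\ge\inf_pM_p^{1/p}>0$, and $\Lambda_k\le a_{p,k}$ for each $p$. Hence $\Lambda_k=k^{o(1)}$, and $a_{p,k}/\Lambda_k\to\infty$ for each fixed $p$. Also,
$$\sqrt k\,\varepsilon(\lambda)=\inf_p(a_{p,k}/\lambda)^p .$$

Choose $p_k$ with $a_{p_k,k}\le(1+\eta/2)\Lambda_k$. Then $p_k\to\infty$, which gives the first limit in (10). For the second, fix $P$. Terms with $p>P$ are at least $(1-\eta)^{-P}$, and each of the finitely many others tends to infinity. Since $P$ is arbitrary, the limit follows.

Finally, $M_{p_k}^{1/p_k}/(1+\eta/2)\le\Lambda_k\le\liminf_pa_{p,k}=\Lambda_\infty$. As $\eta$ is arbitrary, $\Lambda_k\to\Lambda_\infty$. ∎

The next lemma is a smoothed Riesz–Boas formula. It can be viewed as an infinite order version of the extrapolated differences in [1], [5].

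**Lemma V.2.** *Fix $\eta\in(0,1)$, and let $t_j=\frac{(2j+1)\pi}{2(1+\eta)}$ for $j\ge0$. There are weights $\beta_j$, decaying faster than every power of $j$, with*
$$\sum_j\beta_j=1,\qquad\sum_j|\beta_j|/t_j\le1+\eta .$$
*For all $\lambda>0$, $p\ge3$ and smooth $h:\mathbb R\to\mathbb R$ with bounded $p$-th derivative, they satisfy*
$$\Big|\sum_j\beta_j\frac{h(t_j/\lambda)-h(-t_j/\lambda)}{2t_j/\lambda}-h'(0)\Big|\le3\lambda^{1-p}\sup|h^{(p)}| .\tag{11}$$

*Proof.* The square wave $\frac4\pi\sum_j\frac{(-1)^j}{2j+1}\cos(t_j\xi)$ is bounded by one and equals one for $|\xi|<1+\eta$. Convolve it with a smooth even probability density supported in $[-\eta,\eta]$. The result is a smooth function $m(\xi)=\sum_j\beta_j\cos(t_j\xi)$ with $|m|\le1$ and $m=1$ on $[-1,1]$. Its coefficients decay rapidly, sum to $m(0)=1$, and satisfy $|\beta_j|\le\frac4{\pi(2j+1)}$. Therefore
$$\sum_j\frac{|\beta_j|}{t_j}\le\frac{8(1+\eta)}{\pi^2}\sum_j\frac1{(2j+1)^2}=1+\eta .$$

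By scaling, take $\lambda=1$. Put $n(\xi)=\int_0^\xi m$. On $h(t)=e^{\mathrm i\xi t}$, the error of the formula is $\mathrm i(n(\xi)-\xi)$. Define $\kappa$ by
$$\widehat\kappa(\xi)=\int\kappa(t)e^{\mathrm i\xi t}\,dt=\frac{\mathrm i(n(\xi)-\xi)}{(\mathrm i\xi)^p}.$$
The function $\widehat\kappa$ is smooth and vanishes on $[-1,1]$. It and all its derivatives are integrable, so $\kappa$ decays faster than every power.

By Fourier inversion, the error equals $\int\kappa h^{(p)}$ for compactly supported smooth $h$. This extends to the stated $h$ by cutoff and dominated convergence, since $h,\dots,h^{(p)}$ grow at most polynomially.

We have $|\widehat\kappa|\le2|\xi|^{1-p}$ and $|\widehat\kappa'|\le2(p+1)|\xi|^{-p}$. Apply Cauchy–Schwarz with the weight $a^2+t^2$, optimize over $a$, and use Plancherel's identity. This gives
$$\|\kappa\|_1^4\le\|\widehat\kappa\|_2^2\,\|\widehat\kappa'\|_2^2\le\frac{64(p+1)^2}{(2p-3)(2p-1)}\le81 .\qquad∎$$

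Under A2 we use two elementary facts. First, the three-term recurrence gives, for $r\ge0$,
$$|T_m(z)|,\ |U_m(z)|\le e^{(r+1)m}\qquad\text{when }|z|\le e^r .\tag{12}$$
Second, for a center $x\in K$ and $m\ge1$, put $\sin\phi=\|y-x\|/\operatorname{diam}K$ and
$$P_m(y)=\frac{\sin(2m+1)\phi}{(2m+1)\sin\phi}=\frac{1+2\sum_{j=1}^mT_j(1-2\sin^2\phi)}{2m+1}.$$
This is a polynomial in $y$ with $P_m(x)=1$ and $\nabla P_m(x)=0$. For constants independent of $x$ and $m$,
$$|P_m(y)|\le\min\Big\{1,\frac C{m\|y-x\|}\Big\}\ \text{ on }K,\qquad\sup_\Omega|P_m|\le e^{C_0m}.\tag{13}$$

**Lemma V.3.** *Under A2, the following hold for $x\in\mathcal X$. The constants in (a) and (b) do not depend on $x$.*

*(a) If $s\ge1$ and $g\in\mathcal G_s$, then $\|\nabla g(x)\|\le Cs$ and $\|\nabla^2g(x)\|\le Cs^2$.*

*(b) The limit in (3) exists and is a norm, with $\|u\|/C\le\gamma(x;u)\le C\|u\|$. Moreover, $b_s(x;u)\le(s+1)\gamma(x;u)$ for all $s\ge1$.*

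*(c) Suppose $|\langle\xi,u\rangle|\le\theta\gamma(x;u)$ for all $u$, where $0<\theta<1$. Then there are a constant $C_\xi$ and functions $E_s\in C_\xi\mathcal G_s$ such that, as $s\to\infty$,*
$$E_s(x+y/s)\to\sin\langle\xi,y\rangle\ \text{ locally uniformly in }y,\qquad\nabla E_s(x)/s\to\xi .\tag{14}$$

*Proof.* (a) For a real unit vector $u$, consider $h(\zeta)=g(x+\zeta u)$. For a fixed small $r_0$, we have $|h|\le e^s$ on the disc $|\zeta|\le r_0$, and $|h|\le1$ on its real diameter. In either half disc, the harmonic measure of the semicircle is at most $\frac4\pi\arctan(|\zeta|/r_0)$. The maximum principle for $\log|h|$ gives $|h|\le e^2$ on $|\zeta|\le r_0/s$. Cauchy's estimates prove (a).

For (b) and (c), we turn a single function into a family of approximate plane waves. Fix $r\ge1$, $g\in\mathcal G_r$ and $\vartheta\in(0,1)$. On $K$ let $\varphi=\arccos(\vartheta g)$, so that $\sin\varphi\ge\sqrt{1-\vartheta^2}$. Put $\varphi_0=\varphi(x)$ and $m=\lfloor s\sin\varphi_0/(r+1)\rfloor$. For large $s$, define
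$$E_s=\sin(m\varphi_0)\,T_m(\vartheta g)-\cos(m\varphi_0)\sin\varphi_0\,U_{m-1}(\vartheta g).$$
By (12), $|E_s|\le2e^s$ on $\Omega$. On $K$,
$$E_s=\sin\big(m(\varphi_0-\varphi)\big)+\cos(m\varphi_0)\sin(m\varphi)\Big(1-\frac{\sin\varphi_0}{\sin\varphi}\Big).$$
Hence $|E_s(y)|\le1+C\|y-x\|$ on $K$, with $C$ independent of $s$. Since $\nabla\varphi(x)=-\vartheta\nabla g(x)/\sin\varphi_0$, the same identity proves (14) with
$$\xi=\vartheta\nabla g(x)/(r+1).\tag{15}$$

(b) By (13), the function $E_sP_{\lceil\sqrt s\rceil}$ is bounded by $1+o(1)$ on $K$ and by $e^{s+O(\sqrt s)}$ on $\Omega$. Its gradient at $x$ is $s\xi+o(s)$. Thus $\liminf_sb_s(x;u)/s\ge\langle\xi,u\rangle$. Taking the supremum over $g$, $\vartheta$ and $r$ gives
$$\liminf_{s\to\infty}\frac{b_s(x;u)}s\ \ge\ \sup_{r\ge1}\frac{b_r(x;u)}{r+1}\ \ge\ \limsup_{s\to\infty}\frac{b_s(x;u)}s .$$
So the limit exists and equals the middle term, which is a supremum of seminorms. Part (a) bounds it above. Small linear functions belong to $\mathcal G_1$ and bound it below.

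(c) Take $\vartheta=\sqrt\theta$. The norms $b_r(x;\cdot)/(r+1)$ are uniformly Lipschitz, so they converge uniformly on the unit sphere. Choose $r$ with $b_r(x;\cdot)\ge(r+1)\vartheta\gamma(x;\cdot)$.

The set $\{\nabla g(x):g\in\mathcal G_r\}$ is convex, is compact by Montel's theorem, and has support function $b_r(x;\cdot)$. It therefore contains $(r+1)\xi/\vartheta$. Hence $\xi$ has the form (15). ∎

**Lemma V.4.** *Under A1 or A2, there is a sequence $\epsilon_k\to0$ with the following property for large $k$. For every $x\in\mathcal X$ and $u\in\mathbb R^d$, there are at most $\sqrt k$ points $y_j\in K$ and real weights $w_j$ such that*
$$\sum_j|w_j|\sigma(y_j)\le(1+\epsilon_k)\Lambda_k\,q(x;u).\tag{16}$$
*For every admissible cost $g$ of the node, the same points and weights satisfy*
$$\Big|\sum_jw_jg(y_j)-\partial_ug(x)\Big|\le\epsilon_k\Lambda_kk^{-1/2}\|u\| .\tag{17}$$

*Proof under A1.* By homogeneity, let $\gamma(u)=1$. Fix $\eta$, and apply Lemma V.2 to $h(t)=g(x+tu)$ with $\lambda=(1+\eta)\Lambda_k$. Minimizing (11) over $p$ bounds the error by $3\lambda\varepsilon(\lambda)$. By (10), this is $o(\Lambda_k/\sqrt k)$.

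Keep the terms with $j<J=\lfloor\sqrt k/2\rfloor$, and add the discarded weights to $\beta_0$. By the Hessian bound, the $j$-th and zeroth difference quotients differ by at most $Ct_j/\lambda$. The truncation therefore adds an error of at most $C\sum_{j\ge J}|\beta_j|t_j=O(k^{-2})$.

Since $\sigma$ is $\sqrt c$-Lipschitz, the left side of (16) is at most
$$(1+\eta+o(1))\lambda\sigma(x)+C\sqrt c .$$
Either $c=0$ or $\Lambda_k\to\infty$. So this is at most $((1+\eta)^2+o(1))\Lambda_kq(x;u)$. All remainders are uniform in $x$, $u$ and $g$. Letting $\eta$ decrease to zero sufficiently slowly with $k$ proves the claim.

*Proof under A2.* Let $s=\Lambda_k+\sqrt{\Lambda_k}$, so that $e^{-s}=o(k^{-1/2})$. Let $\mathcal H$ be the real vector space of bounded holomorphic functions on $\Omega$ that are real on $K$. Give it the norm
$$\|g\|_*=\max\Big\{\sup_K|g|/\sigma,\ e^{-s}\sup_\Omega|g|\Big\}.$$
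Let $b$ be the norm of the functional $g\mapsto\partial_ug(x)$.

Suppose $\|g\|_*\le1$. By (13), the product $gP_{\lceil\sqrt s\rceil}$ is bounded by $\sigma(x)+o(1)$ on $K$. After division by this bound, it belongs to $\mathcal G_{s'}$ with $s'=s+O(\sqrt s)$. The product has the same gradient at $x$ as $g$. Therefore
$$b\le(\sigma(x)+o(1))\,b_{s'}(x;u).$$
For $x'\in\mathcal X$ with $\|x'-x\|\le k^{-1/4}$, Lemma V.3(a) and (b) give
$$b_{s'}(x;u)\le(s'+1)\gamma(x';u)+Cs'^2k^{-1/4}\|u\| .$$
Thus $b\le(1+o(1))\Lambda_kq(x;u)$, uniformly in $x$ and $u$.

The map $g\mapsto(g/\sigma,e^{-s}g)$ embeds $(\mathcal H,\|\cdot\|_*)$ isometrically into $C(K)\times\mathcal H$, normed by the larger of the two supremum norms. By the Hahn–Banach and Riesz theorems, there is a signed measure $w$ on $K$ with
$$\int\sigma\,d|w|\le b,\qquad\Big|\partial_ug(x)-\int g\,dw\Big|\le be^{-s}\sup_\Omega|g|\quad(g\in\mathcal H).$$

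It remains to make $w$ finitely supported. Partition $K$ into finitely many Borel cells, each inside a polydisc whose double lies in $\Omega$. On each cell, Taylor expansion approximates every admissible cost within $1/k$ by a real polynomial of degree $O(\log k)$. These piecewise polynomials span a space of dimension $O(\log^dk)$.

The Richter–Tchakaloff theorem [23] states that the integrals of $n$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $n$ atoms. Apply it to the positive and negative parts of $w$, using a basis of this space together with $\sigma$. The resulting measure has $O(\log^dk)$ atoms and satisfies (16). Its error is at most $be^{-s}M+Cb/k$, which gives (17). ∎

**Lemma V.5.** *Uniformly over $\mathcal F$, with probability $1-O(k^{-2})$,*
$$\|x_0-x^\star\|\le Ck^{-8/25},\qquad\|\widehat H-H\|\le Ck^{-6/25}.$$

*Proof.* For large $k$, the pilot queries lie in a fixed compact neighborhood of $\mathcal X$ inside $K$. There the noise levels are bounded by some $\bar\sigma$. The third and fourth derivatives are also bounded there, by A1 or by Cauchy's estimates.

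Given the past, each average errs by more than $2\bar\sigma k^{-12/25}$ with probability at most $1/4$. By the Azuma–Hoeffding inequality, a robust value does so with probability at most $k^{-3}$. There are $O(\log k)$ robust values, so all are accurate with probability $1-O(k^{-2})$.

On this event, a central difference with spacing $h=k^{-4/25}$ has error
$$O(h^2+k^{-12/25}/h)=O(k^{-8/25}).$$
An exact projected gradient step contracts the distance to $x^\star$ by the factor $1-\mu/L$. Summing the geometric series gives the first bound.

A central second difference with $h=k^{-3/25}$ has error
$$O(h^2+k^{-12/25}/h^2)=O(k^{-6/25}).$$
Clipping is a Frobenius projection onto a convex set containing $H$, so it does not increase the Frobenius error. Rounding adds $O(1/k)$. ∎

*Proof of Theorem III.1, part 1.* Stage 1 uses $O(k^{24/25}\log^2k)$ queries per node. Stage 2 uses at most $k'+(d^2+1)\sqrt k$. The total is at most $k$ for large $k$.

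Let $x^o$ and $H^o$ be the solution and Hessian of $\mathbf f^o$, and take the norms $\nu_i$ at $x^o$. For $\mathbf f\in\mathcal N_k(\mathbf f^o)$, strong convexity and the third derivative bound give
$$\|x^\star-x^o\|+\|H-H^o\|=O(k^{-1/3}).$$
The norms $\gamma_i(x;\cdot)$ are uniformly equivalent to the Euclidean norm. Hence $\mathcal R_k(\mathbf f^o)\ge\sum_i\Lambda_{i,k}^2/(Ck)$.

Condition on a pilot satisfying Lemma V.5. Then $\|x_0-x^o\|\le k^{-1/4}$ for large $k$, so $q_i(x_0;\cdot)\le\sigma_i(x^o)\gamma_i(x^o;\cdot)$. The decomposition chosen by node $i$ therefore satisfies
$$\sum_l\|a_l\|\,q_i(x_0;u_l)\le(1+o(1))\,\sigma_i(x^o)\,\nu_i\big((H^o)^{-1}\big).$$
In particular, $\sum_l\|a_l\|\|u_l\|\le C$. By (17), the conditional mean of $\Delta_i$ is within $o(\Lambda_{i,k}/\sqrt k)$ of $\widehat H^{-1}\nabla f_i(x_0)$. By (16),
$$B_i\le(1+o(1))\,\Lambda_{i,k}\,\sigma_i(x^o)\,\nu_i\big((H^o)^{-1}\big).$$

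The noises of distinct queries are uncorrelated. By (4), the total conditional variance of $\sum_i\Delta_i$ is at most
$$\sum_iB_i^2/k'\le(1+o(1))\,\mathcal R_k(\mathbf f^o).$$
The exact Newton step has error
$$\|x_0-\widehat H^{-1}\nabla f(x_0)-x^\star\|\le C\big(\|\widehat H-H\|+\|x_0-x^\star\|\big)\|x_0-x^\star\|=O(k^{-14/25}),$$
which is $o(k^{-1/2})$. The projection in (5) cannot increase the error. Thus the conditional MSE is at most $(1+o(1))\mathcal R_k(\mathbf f^o)$.

A failed pilot contributes $O(k^{-2})$, because $\mathcal X$ is bounded. All estimates are uniform over the instances and the noise. ∎

*Proof of Proposition IV.1.* Scale $u\ne0$ so that the maximum in the statement equals one. Then $\langle w,x\rangle^2+\langle w,u\rangle^2\le1$ for all $w\in K^\circ$. The ellipse $x\cos t+u\sin t$ therefore lies in $K$ for real $t$, and in $\Omega_i$ for $|\operatorname{Im}t|<\rho$.

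For $g\in\mathcal G_{i,s}$, let $h(t)=g(x\cos t+u\sin t)$. On the real line, $|h|\le1$ and $|h^{(p)}|\le e^sp!\,\rho^{-p}$. Apply Lemma V.2 with $\lambda=(1+\eta)s/\rho$ and $p=\lceil s\rceil$. Stirling's formula gives
$$|\partial_ug(x)|=|h'(0)|\le\big((1+\eta)^2+o(1)\big)s/\rho .$$
Hence $\gamma_i(x;u)\le1/\rho$.

Conversely, let $w$ attain the maximum, take $\vartheta\in(0,1)$, and put $\varphi_0=\arccos(\vartheta\langle w,x\rangle)$. The function $T_m(\vartheta w^\top z)$ belongs to $\mathcal G_{i,\rho m}$. Its derivative at $x$ along $u$ is $m\vartheta\langle w,u\rangle\sin(m\varphi_0)/\sin\varphi_0$.

We can choose $\vartheta$ arbitrarily close to one so that $\varphi_0/\pi$ is irrational or equals $1/2$. Then $\limsup_m|\sin m\varphi_0|=1$. Since the limit in (3) exists, $\gamma_i(x;u)\ge1/\rho$. ∎

## VI. Proof of the Main Result: Lower Bound

We construct vector-valued perturbations that have norm about one and nearly the largest possible Jacobian at the solution. The norm bound limits the information in any query. The Jacobian determines how far the solution moves.

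**Lemma VI.1.** *For every $\eta>0$, there is a finite sum*
$$S(y)=\sum_lh_l\sin\langle\omega_l,y\rangle,\qquad h_l\in\mathbb R^d,\quad\|\omega_l\|\le1,$$
*with $\|S(y)\|\le1$ on $\mathbb R^d$ and $\|DS(0)-I\|\le\eta$.*

*Proof.* The map $F(y)=y\sin\|y\|/\|y\|$ is odd, has norm at most one, and satisfies $DF(0)=I$. Since $\sin\zeta/\zeta$ is even, $F$ extends to an entire map.

For complex $z$ we have $|\operatorname{Im}\sqrt{z^\top z}|\le\|\operatorname{Im}z\|$, and so $\|F(z)\|\le\|z\|e^{\|\operatorname{Im}z\|}$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $F$ is supported in the unit ball.

Let $\chi$ be the characteristic function of a smooth even probability density supported in the ball of radius $\epsilon$. Then $F\chi$ is an odd Schwartz map with Fourier support in the ball of radius $1+\epsilon$. By Poisson summation,
$$F_R(y)=\sum_{n\in\mathbb Z^d}(F\chi)(y+Rn)$$
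is a finite sine sum with frequencies in that ball. As $R\to\infty$, we have $\sup\|F_R\|\le1+o(1)$ and $DF_R(0)\to I$. Take $S(y)=F_R(y/(1+\epsilon))/(1+\epsilon)$, with $\epsilon$ small and then $R$ large. ∎

For a fixed node and a map $G:K\to\mathbb R^d$, define its size relative to the smoothness class by
$$[G]=\sup_{p\ge3,\ y,\ u\ne0}\frac{\|\partial_u^pG(y)\|}{M_p\gamma(u)^p}\ \text{ under A1},\qquad[G]=\frac{\sup_\Omega\|G\|}M\ \text{ under A2}.$$

**Lemma VI.2.** *Fix a node, a point $x^o\in\mathcal X$, and a matrix $Z$ with $\|Zu\|\le\gamma(x^o;u)$ for all $u$. For each $\eta\in(0,1/4)$, there are smooth maps $G_k:K\to\mathbb R^d$, holomorphic on $\Omega$ under A2, such that:*

*(i) $\sup_{y\in K}\|G_k(y)\|/\sigma(y)\le(1+o(1))/\sigma(x^o)$;*

*(ii) $DG_k(x^o)/\Lambda_k\to Z'$, where $\|Z'-Z\|\le4\eta\|Z\|$;*

*(iii) $[G_k]+\sup_K\|D^2G_k\|=o(\sqrt k)$, and $\|G_k\|_{C^2(\mathcal X)}\le k^{o(1)}$.*

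*Proof.* Take $S$ from Lemma VI.1, and put $s=(1-2\eta)\Lambda_k$.

*Under A1.* Let $\chi$ be the characteristic function of a smooth even probability density supported in $\{\xi:|\langle\xi,u\rangle|\le\eta\gamma(u)\text{ for all }u\}$. Set
$$G_k(y)=S\big(sZ(y-x^o)\big)\,\chi\big(\Lambda_k(y-x^o)\big).$$
Property (ii) holds with $Z'=(1-2\eta)DS(0)Z$.

If $c=0$, property (i) is immediate. Otherwise $\Lambda_k\to\infty$. In that case (i) follows from $\sigma(x^o)/\sigma(y)\le1+C\|y-x^o\|$ and the boundedness of $\|y\||\chi(y)|$.

The map $G_k$ is a mixture of sinusoids with total weight at most $\sum_l\|h_l\|$. Each frequency $\xi$ satisfies $|\langle\xi,u\rangle|\le(1-\eta)\Lambda_k\gamma(u)$. Thus, for all $p\ge0$,
$$\|\partial_u^pG_k\|\le C\big((1-\eta)\Lambda_k\gamma(u)\big)^p,$$
with $C$ independent of $p$. In particular, $[G_k]\le C/\varepsilon((1-\eta)\Lambda_k)$. Lemma V.1 now gives (iii).

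*Under A2.* Let $E_{s,l}$ be the functions of Lemma V.3(c) for $\xi_l=(1-\eta)Z^\top\omega_l$. With $P_m$ centered at $x^o$, set
$$G_k=P_m\sum_lh_lE_{s,l},\qquad m=\lfloor\eta\Lambda_k/C_0\rfloor .$$
By (14), property (ii) holds with $Z'=(1-2\eta)(1-\eta)DS(0)Z$.

The sum over $l$ is bounded on $K$, uniformly in $k$. At the point $x^o+y/s$, it converges to $S((1-\eta)Zy)$ locally uniformly in $y$. For any fixed $Y$, it follows that $\|G_k\|\le1+o(1)$ within distance $Y/s$ of $x^o$. There also $\sigma=\sigma(x^o)+o(1)$. Elsewhere on $K$, (13) gives $\|G_k\|\le C/Y$. A large enough fixed $Y$ proves (i).

On $\Omega$ we have $\|G_k\|\le Ce^{s+C_0m}\le Ck^{(1-\eta)/2}$. This and Cauchy's estimates give the first part of (iii). The components of $G_k$ lie in $C\mathcal G_{\Lambda_k}$, so Lemma V.3(a) gives the second. ∎

*Proof of Theorem III.1, part 2.* Let $x^o$ and $H^o$ belong to $\mathbf f^o$. For each node, choose $Z_i$ attaining (8) for $A=(H^o)^{-1}$. Fix $\eta$, and take $G_{i,k}$ from Lemma VI.2. Fix also $Q>0$, and consider the instances
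$$f_i=f_i^o+k^{-1/2}\langle\theta_i,G_{i,k}\rangle,\qquad\theta_i\in[-Q,Q]^d .\tag{18}$$

*The instances are admissible.* By (iii) and the slack of $\mathbf f^o$, they satisfy the Hessian and smoothness bounds for large $k$. Their $C^2(\mathcal X)$ distance from $\mathbf f^o$ is at most $k^{-1/2+o(1)}$. Strong convexity gives $\|x^\star-x^o\|\le k^{-1/2+o(1)}$, so $x^\star\in\mathcal X$. Hence all the instances lie in $\mathcal N_k(\mathbf f^o)$.

On the segment from $x^o$ to $x^\star$, the Hessian of $f$ is within $k^{-1/2+o(1)}$ of $H^o$. Solving $\nabla f(x^\star)=0$ gives, uniformly in $\theta$,
$$\|x^\star-x^o+\psi(\theta)\|\le k^{-1+o(1)},\qquad\psi(\theta)=k^{-1/2}(H^o)^{-1}\sum_iDG_{i,k}(x^o)^\top\theta_i .\tag{19}$$

*The information is bounded.* Give the coordinates of $\theta$ independent priors with density $Q^{-1}\cos^2(\pi t/(2Q))$ on $[-Q,Q]$. Each has Fisher information $\pi^2/Q^2$.

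Fix an algorithm. By projecting its output, we may assume $\widehat x\in\mathcal X$. Let $V_i$ be the gradient in $\theta_i$ of the logarithm of the joint density of $\theta$ and the transcript. The rules that choose the queries do not depend on $\theta$. Therefore
$$V_i=\nabla_{\theta_i}\log(\text{prior})+k^{-1/2}\sum_t\frac{v_t\,G_{i,k}(y_t)}{\sigma_i^2(y_t)},$$
where the sum runs over the queries of node $i$.

Given $\theta$, the summands for all nodes are martingale differences at distinct times. The prior scores are independent and centered. It follows that $\mathbb E\langle V_i,V_j\rangle=0$ for $i\ne j$. Each node makes at most $k$ queries, so (i) gives
$$\mathbb E\|V_i\|^2\le\frac{d\pi^2}{Q^2}+\frac{1+o(1)}{\sigma_i^2(x^o)} .\tag{20}$$

*The risk bound.* Put $\widehat\psi=x^o-\widehat x$, which is a bounded function of the transcript. The prior vanishes on the boundary of its support. Integration by parts in $\theta_i$ yields
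$$\mathbb E\langle\widehat\psi-\psi,V_i\rangle=\operatorname{div}_{\theta_i}\psi=\frac{\Lambda_{i,k}}{\sqrt k}\Big(\operatorname{tr}\big((H^o)^{-1}Z_i'^\top\big)+o(1)\Big).$$
The $V_i$ are orthogonal in the space of square integrable random vectors. Bessel's inequality and (20) give
$$\mathbb E\|\widehat\psi-\psi\|^2\ge\frac1k\sum_i\Lambda_{i,k}^2\,\frac{\big(\operatorname{tr}((H^o)^{-1}Z_i'^\top)+o(1)\big)^2}{d\pi^2/Q^2+(1+o(1))/\sigma_i^2(x^o)} .$$

By (19), the root mean square errors of $\widehat x$ and $\widehat\psi$ differ by $o(k^{-1/2})$. The supremum over $\mathcal N_k(\mathbf f^o)$ is at least the average over the prior. None of the remainders depends on the algorithm.

Divide by $\mathcal R_k(\mathbf f^o)$ and let $k\to\infty$. Then let $Q\to\infty$ and $\eta\to0$. Each trace tends to $\nu_i((H^o)^{-1})$ by the choice of $Z_i$, and the claim follows. ∎

## VII. Conclusion

We have found the exact local asymptotic minimax MSE of distributed zeroth order optimization at interior instances of two families of infinitely smooth classes. The comparison with first order methods proposed in [1] is governed by the bandwidth $\Lambda_{i,k}$. It grows more slowly than every power of $k$, but stays bounded only under geometric derivative bounds along a subsequence of orders. Logarithmically many transmissions per node suffice to attain the centralized constant.

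The results hold for fixed $d$ and $N$, and we have not quantified how large $k$ must be. The method requires the class and the horizon. Under A2 its weights come from a duality argument, and we make no claim about the cost of computing them.
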